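\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SL}{\mathrm{SL}}

\begin{document}
\title{\LARGE\textbf{Every rational polytope is an uncertainty set,\\ up to affine equivalence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which polytopes occur as the set of possible states of a scalar linear time-invariant plant with bounded disturbance and bounded measurement noise. For each $m\ge4$ we give one stable plant of order $m$ whose uncertainty sets include a scaled translate of every rational polytope in a fixed hyperplane of the state space. The order is optimal: for $r\ge3$, the least order of a plant that produces all rational $r$-dimensional polytopes up to affine equivalence is $r+1$. An approximate version, for facets of full-dimensional uncertainty sets, holds for almost every plant in an open set. For our sixth order plant, one update of a five-dimensional uncertainty set can take $2N$ vertices and $2N$ facets to at least $N^2$ of each, which is the largest possible order of growth. For the same plant, computing the exact Euclidean radius of the uncertainty set from the measurements is NP-hard.
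\end{abstract}

\section{INTRODUCTION}

Suppose a known linear plant has one bounded disturbance input and one output, measured with bounded error. The states that the measurements have not ruled out form a polytope, the \emph{uncertainty set}. Its recursive computation goes back to \cite{Schweppe,Wits}. Exact methods may eliminate variables from a system of inequalities \cite{Shamma}, or keep a lifted description that grows with time \cite{Scott}. A recent survey of polyhedral computation in control is \cite{Houska}.

Hill, Luo and Schwerdtfeger \cite{HLS} determined how a point of the uncertainty set and its normal cone pass from one time instant to the next; see also \cite{HLS14,HL}. Their algorithm stores both vertices and facets. Its expensive operations are sections by hyperplanes and intersections of pairs of facets. One might hope to do much better, because these polytopes appear to be very special. They come from a single Toeplitz system of inequalities, and the measurements enter only through its right-hand side.

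We show that there is a plant of each order $m\ge4$ for which they are not special at all. By choosing the measurements alone, one obtains a copy of any rational polytope of dimension at most $m-1$. No plant of order $m$ does this in dimension $m$. It follows that both expensive operations of \cite{HLS} can have output of quadratic size. It also follows that, unless P${}={}$NP, no representation computable in polynomial time gives the exact radius of the uncertainty set in polynomial time, even for a fixed plant.

The exact copies are flat, and they need specially chosen measurements. We therefore also prove a robust statement. For almost every plant in an open set, every simple polytope of dimension $m-1$ is approximated by a facet, with the right combinatorial type, on an open set of measurement sequences.

We know of no earlier universality theorem for uncertainty sets. The closest results concern other families of polytopes. Goldfarb's cube shows that banded inequalities can have planar projections with exponentially many vertices \cite{AZ,GHOT}. De Loera and Onn \cite{DO} represent every rational polytope as a three-way transportation polytope, in a space whose dimension grows with the description. Tiwary \cite{Tiwary} proves hardness of intersections and Minkowski sums when the polytopes and the dimension are part of the input. Here the plant and the dimension are fixed.

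Our starting point is the observation in \cite[Section 4]{HLS} that a facet is often carried to the next time instant by an affine map. There are two linear parts available, one given by the poles and one by the zeros. A measurement can select either of them, and can cut the facet at the same time. The two matrices generate what is called a hypergeometric group \cite{BH}. We choose the plant so that this group is large. The main difficulty is to move through the group without ever making the facet parallel to the direction of the disturbance, since that would erase earlier cuts.

\section{Basic Setup}

\subsection{Notation}

States are column vectors and directions are row vectors. The standard basis of $\R^m$ is $e_1,\dots,e_m$, and $f_i=fe_i$. A \emph{rational polytope} is the convex hull of a non-empty finite set of rational points. Facets and ridges of a polytope are its faces of codimension one and two in its own affine hull. See \cite{Ziegler} for background.

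\subsection{Transfer function description and state-space representation}

We use the model of \cite{HLS}. A \emph{plant of order $m$} is a ratio of coprime real polynomials
\[
P(\lambda)=\frac{n_1+n_2\lambda+\dots+n_{m+1}\lambda^m}{d_1+d_2\lambda+\dots+d_{m+1}\lambda^m},\qquad d_1=1,\quad d_{m+1}\ne0,
\]
where $\lambda$ is the unit delay. Its input and output are $u_k=\sum_{i=0}^m d_{i+1}\theta_{k-i}$ and $y_k=\sum_{i=0}^m n_{i+1}\theta_{k-i}$ for a scalar sequence $\theta$. The state $x_k=(\theta_{k-m},\dots,\theta_{k-1})^{\rm T}$ satisfies
\[
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+n_1u_k.
\]
Here $A$ is the companion matrix with last row $-(d_{m+1},\dots,d_2)$, $B=e_m$, and
\[
C=(n_{m+1},\dots,n_2)-n_1(d_{m+1},\dots,d_2)\ne0 .
\]
If $n_1n_{m+1}\ne0$ we put $A_0=A-BC/n_1$, so that also $x_{k+1}=A_0x_k+By_k/n_1$. Both $A$ and $A_0$ are then invertible, and both send $e_1$ to a non-zero multiple of $B$.

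\subsection{State propagation}

The initial state $x_1$ is known. The uncertainty sets for the measurements $z_1,z_2,\dots$ are $S_1=\{x_1\}$ and
\begin{equation}\label{rec}
S_{k+1}=\{Ax+Bu:\ x\in S_k,\ |u|\le1,\ |Cx+n_1u-z_k|\le1\}.
\end{equation}
If $S_{k+1}$ is non-empty, then some admissible disturbance and noise produce $z_1,\dots,z_k$.

\section{One-sided problems and their faces}

\subsection{Reduction to one-sided bounds}

Near a reference trajectory, at most one side of each bound in (\ref{rec}) matters.

\begin{definition}
A \emph{one-sided problem} for $P$ is a list of sets $U_j,Y_j$, $1\le j\le k$, each a closed half-line or $\R$. It defines the polyhedra $T_1=\{0\}$ and
\[
T_{j+1}=\{Ax+Bu:\ x\in T_j,\ u\in U_j,\ Cx+n_1u\in Y_j\}.
\]
\end{definition}

\begin{proposition}\label{sandwich}
Let $\Omega\subseteq T_{k+1}$ be a non-empty polytope, let $\kappa>0$, and put $\Delta=\operatorname{diag}(\kappa,\dots,\kappa^m)$. For the plant $P(\kappa\lambda)$, any initial state, and all small $\varepsilon>0$, there are measurements and a vector $\bar x$ such that
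\[
\bar x+\varepsilon\Delta\Omega\ \subseteq\ S_{k+1}\ \subseteq\ \bar x+\varepsilon\Delta T_{k+1}.
\]
If the data are rational and $\Omega=T_{k+1}$, then a rational $\varepsilon$ and rational measurements can be computed in polynomial time.
\end{proposition}

\begin{proof}
Put $\varepsilon_j=\varepsilon\kappa^{j-k+m}$. Define $\bar u_j$ to be $1-\varepsilon_j\beta$, $-1-\varepsilon_j\beta$ or $0$, according as $U_j$ is $(-\infty,\beta]$, $[\beta,\infty)$ or $\R$. Define $\bar v_j$ from $Y_j$ in the same way. Let $\bar\theta,\bar y$ be the response of $P(\kappa\lambda)$ to $\bar u$ from the given initial state, let $\bar x$ be its final state, and set $z_j=\bar y_j-\bar v_j$.

The trajectories from the given initial state are exactly the sequences $\theta_j=\bar\theta_j+\varepsilon_j\theta'_j$, where $(\theta',u',y')$ is a trajectory of $P$ from the zero state. They satisfy
\[
u_j=\bar u_j+\varepsilon_ju'_j,\qquad y_j-z_j=\bar v_j+\varepsilon_jy'_j,\qquad x_{k+1}=\bar x+\varepsilon\Delta x'_{k+1}.
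\]
Each half-line condition on $u'_j$ or $y'_j$ is thus one side of a bound in (\ref{rec}). This gives the second inclusion. For each vertex of $\Omega$, choose a trajectory of the one-sided problem that ends there. For small $\varepsilon$ these finitely many trajectories satisfy all the remaining bounds with margin $1/2$. Convexity gives the first inclusion.

If $\Omega=T_{k+1}$, the trajectories ending at a vertex form a face of the polyhedron of all feasible trajectories. For rational data, each non-empty face contains a point whose bit size has an a priori polynomial bound, by Cramer's rule. This bound determines a suitable $\varepsilon$.
\end{proof}

\subsection{Propagation of a face}

We say that a polyhedron $T$ \emph{exposes} $(f,F)$ if $fx\le0$ on $T$ and $F=T\cap\ker f$. A \emph{step} is a choice of the next pair $U,Y$, and $T^+$ is the resulting polyhedron.

\begin{proposition}\label{step}
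Suppose $n_1n_{m+1}\ne0$, and put $\ell=CA^{-1}$.
\begin{enumerate}
\item[(i)] There are $m+1$ steps leading from $\{0\}$ to a polyhedron that exposes $(\ell,\ker\ell)$.
\end{enumerate}
Now let $T$ expose $(f,F)$, and let $M\in\{A,A_0\}$.
\begin{enumerate}
\item[(ii)] If $f_1\ne0$ and $K$ is a closed half-line or $\R$, there is a step for which $T^+$ exposes
$\bigl(fM^{-1},\,M\{x\in F:Cx\in K\}\bigr)$.
\item[(iii)] If $f_1=0$, there is a step for which $T^+$ exposes $\bigl(fM^{-1},\,M(F+\R e_1)\bigr)$.
\item[(iv)] If $f=C$, there is a step for which $T^+=AF$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) After $m$ steps with $U=Y=\R$ we have $T=\R^m$. For any step,
\begin{equation}\label{ell}
\ell x^+=Cx+(\ell B)u=y-(n_{m+1}/d_{m+1})u .
\end{equation}
Impose $y\le0$ and $(n_{m+1}/d_{m+1})u\ge0$. Then $\ell x^+\le0$, and every such $x^+$ is reached with $u=0$.

(ii) Put $f^+=fM^{-1}$. Since $f_1\ne0$, we have $f^+B\ne0$. If $M=A$, then $f^+x^+=fx+(f^+B)u$. Impose $(f^+B)u\le0$ and $y\in K$. Then $f^+x^+\le0$, with equality exactly when $x\in F$ and $u=0$, and in that case $y=Cx$. If $M=A_0$, then $f^+x^+=fx+(f^+B)y/n_1$. Impose $(f^+B)y/n_1\le0$ and $-n_1u\in K$. Equality now means $x\in F$ and $y=0$, and in that case $-n_1u=Cx$.

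(iii) Take $U=Y=\R$. Then $T^+=M(T+\R e_1)$.

(iv) Impose $y\ge0$ and $n_1u\le0$. As $y-n_1u=Cx\le0$, this holds exactly when $y=u=Cx=0$.
\end{proof}

\begin{definition}
A \emph{word} is a sequence $M_1,\dots,M_p$ of letters from $\{A,A_0\}$. Its \emph{product} is $M=M_p\cdots M_1$, and its \emph{test vectors} are $w_j=(M_{j-1}\cdots M_1)^{-1}e_1$, $1\le j\le p$. It is \emph{safe at $f$} if $fw_j\ne0$ for all $j$.
\end{definition}

By (ii) and (iii), a word provides $p$ steps with the effect
\begin{equation}\label{word}
(f,F)\ \longmapsto\ \bigl(fM^{-1},\ M(F+\operatorname{span}\{w_j:fw_j=0\})\bigr).
\end{equation}
A safe word therefore takes $F$ to $MF$. At its $j$th step we may also impose $CM_{j-1}\cdots M_1x\in K$ on the points $x$ of $F$.

\section{Main results}

For $m\ge4$ define
\begin{equation}\label{plant}
P_m(\lambda)=\frac{1-\lambda+(\lambda/3)^m}{1-(\lambda/3)^m},\qquad H=\{x\in\R^m:\ (e_{m-1}-2e_m)^{\rm T}x=0\}.
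\end{equation}
This plant is stable. It has $n_1>0$ and $n_{m+1}d_{m+1}<0$, so it belongs to the class for which the algorithm of \cite{HLS} was implemented.

The measurements can carry out projections as well as cuts, and we state the result in that form.

\begin{definition}
A \emph{script} on $r$ registers is a finite list of instructions applied to a set $X$, initially $\R^r$. A \emph{cut} replaces $X$ by $\{\xi\in X:g\xi\le\beta\}$, with a non-zero integer \emph{normal} $g$ and a real \emph{level} $\beta$. \emph{Forgetting register $i$} replaces $X$ by $X+\R e_i$. The \emph{output} is the final $X$. The \emph{length} is the number of instructions plus the sum of $\log_2\|g\|_1$ over the cuts.
\end{definition}

\begin{theorem}\label{main}
Let $m\ge4$. There are a constant $c_m$ and a rational linear isomorphism $J:\R^{m-1}\to H$ with the following property. Take any initial state, and any script on $m-1$ registers, of length $L$, whose output $X$ is non-empty and bounded. Then there are $k\le c_mL$ measurements for which the plant $P_m$ has
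\[
S_{k+1}=\bar x+\varepsilon JX\qquad\text{for some }\bar x\in\R^m,\ 0<\varepsilon\le\tfrac12 .
\]
In particular, every rational polytope in $H$ has a scaled translate that is an uncertainty set of $P_m$.

If the initial state and the levels are rational, and the normals belong to a fixed finite set, then $\varepsilon$ and the measurements can be chosen rational and computed in polynomial time.
\end{theorem}

Thus $r$-dimensional polytopes are obtained at order $r+1$, with a number of measurements linear in the total bit length of their normals. The extra state cannot be saved, even if the plant is allowed to depend on the polytope.

\begin{theorem}\label{sharp}
For every $r\ge3$ there is a rational polytope of dimension $r$ that is not affinely equivalent to any uncertainty set of any plant of order at most $r$.
\end{theorem}

The next theorem shows that arbitrary shapes do not depend on arithmetic coincidences in the plant or in the measurements.

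\begin{theorem}\label{generic}
For every $m\ge4$ there is a non-empty open set of stable plants of order $m$, Lebesgue almost all of which have the following property. Take any initial state, any simple polytope $\Pi\subset\R^{m-1}$ of dimension $m-1$, and any $\delta>0$. Then for some $k$, and all $(z_1,\dots,z_k)$ in some non-empty open set, $S_{k+1}$ has dimension $m$ and has a facet affinely equivalent to a polytope $\Pi'$ that has the combinatorial type of $\Pi$ and is within Hausdorff distance $\delta$ of it.
\end{theorem}

Simple polytopes are dense among convex bodies. So for each of these plants the facets approximate, up to affine maps, every convex body of dimension $m-1$. The three theorems are proved in the Appendix.

\section{Lower bounds for exact updating}

Theorem \ref{main} turns examples from polytope theory into examples for estimation. Duals of cyclic polytopes give uncertainty sets of $P_m$ with $N$ facets and $\Theta(N^{\lfloor(m-1)/2\rfloor})$ vertices, and cyclic polytopes give the reverse. Storing both lists can therefore cost far more than storing the shorter one. Even when both lists are short, the next update can be expensive.

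\begin{theorem}\label{square}
For any plant, if $S_k$ has $\nu$ vertices and facets in total, then $S_{k+1}$ has $O(\nu^2)$. For $m\ge6$ and every $N\ge3$, there are measurements for $P_m$ such that $S_k$ and $S_{k+1}$ are five-dimensional, $S_k$ has $2N$ vertices and $2N$ facets, and $S_{k+1}$ has at least $N^2$ vertices and at least $N^2$ facets.
\end{theorem}

The algorithm of \cite{HLS} intersects every pair of facets whose directions have first components of opposite sign. In our example there are $N^2$ such pairs, and each gives a different new facet. No method that lists the new vertices, or the new facets, has subquadratic worst-case cost.

The last result applies to every representation. The \emph{radius} of $S_{k+1}$ is that of the smallest Euclidean ball containing it. It is the least error that can be guaranteed for an estimate of the state.

\begin{theorem}\label{hard}
Fix the plant $P_6$ and the zero initial state. Given rational $z_1,\dots,z_k$ and $\gamma$, it is NP-hard to decide whether the radius of $S_{k+1}$ is at least $\gamma$. The same holds for the diameter. Both problems remain NP-hard when $S_{k+1}$ is centrally symmetric and has dimension at most two.
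\end{theorem}

The theorem concerns the exact value. For a fixed plant, any fixed relative accuracy is available in polynomial time, by evaluating the support function on a net of directions.

\section{CONCLUSIONS}

For $r\ge3$, order $r+1$ is necessary and sufficient for a scalar plant to produce every rational $r$-dimensional polytope up to affine equivalence. An exact algorithm that covers all plants of that order must therefore handle all such polytopes. From order six on, the worst-case size of one update is quadratic.

Some questions remain. We have not determined the least order that gives all rational polygons; it is at most four. Theorem \ref{sharp} does not exclude obtaining all rational combinatorial types of dimension $r$ at order $r$. It would also be useful to characterise the plants for which the conclusion of Theorem \ref{generic} holds.

\appendix
\section{Proof of Theorem \ref{main}}

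We work with one-sided problems for
\begin{equation}\label{norm}
P(\lambda)=\frac{1-c\lambda+\lambda^m}{1-\lambda^m}.
\end{equation}
For $c=3$ we have $P(\lambda/3)=P_m(\lambda)$. The value $c=1/3$ is used for Theorem \ref{generic}. In this appendix subscripts on $x$ denote coordinates, and coordinate indices are taken modulo $m$.

\subsection{The group of products}

For (\ref{norm}), $Ax=(x_2,\dots,x_m,x_1)^{\rm T}$. Put
\[
a_i=2e_i^{\rm T}-ce_{i-1}^{\rm T},\qquad R_i=I-e_ia_i .
\]
Then $C=a_1$, $A_0=AR_1$, $R_1A^{i-1}=A^{i-1}R_i$ and $A^m=R_i^2=I$. Hence the products of words form a group $\Gamma$, which contains all the $R_i$.

\begin{lemma}\label{group}
Let $m\ge4$ and $c\in\{3,1/3\}$. There is an integer $q\ge1$ such that $I+qe_ie_j^{\rm T}\in\Gamma$ for all $i\ne j$. If $c=1/3$, the closure of $\Gamma$ contains $\SL_m(\R)$.
\end{lemma}

\begin{proof}
Let $\Lambda_i$ be the additive group of rows $h$ with $he_i=0$ and $I+e_ih\in\Gamma$. Conjugation shows that
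\begin{equation}\label{conj}
h\in\Lambda_i,\quad M\in\Gamma,\quad Me_i=e_i\quad\Longrightarrow\quad hM-h\in\Lambda_i .
\end{equation}
We have $R_je_i=e_i$ for $j\notin\{i,i+1\}$, and $a_jR_{j-1}=a_j+ca_{j-1}$. Therefore
\[
R_i\,(R_{i-1}R_iR_{i-1})=(I-e_ia_i)\bigl(I-e_i(a_i+ca_{i-1})\bigr)=I+ce_ia_{i-1}.
\]
By induction, (\ref{conj}) gives $c^pa_{i-p}\in\Lambda_i$ for $1\le p\le m-2$.

For each $l\ne i$, one of these rows takes a non-zero value $\mu_{il}$ on $e_l$. The value is $2c^p$ if $l=i-p$ with $p\le m-2$, and $-c^{m-1}$ if $l=i+1$. Applying (\ref{conj}) to that row with $M=I+e_lh'$ gives
\begin{equation}\label{transfer}
h'\in\Lambda_l,\quad h'e_i=0\quad\Longrightarrow\quad\mu_{il}h'\in\Lambda_i .
\end{equation}
Since $m\ge4$, the group $\Lambda_{i+2}$ contains non-zero rational multiples of $a_i$ and $a_{i+1}$. It therefore contains one of $ca_i+2a_{i+1}$, which vanishes on $e_i$. By (\ref{transfer}), so does $\Lambda_i$. The $a_j$ are independent, since their determinant is $2^m-c^m$. Thus $\Lambda_i$ contains $m-1$ independent rational rows, and so contains a non-zero integer multiple of each $e_j^{\rm T}$ with $j\ne i$. This gives $q$.

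If $c=1/3$, then $0<|\mu_{il}|<1$. For distinct $i,j,l$, two applications of (\ref{transfer}) show that the non-zero group $\{t:te_j^{\rm T}\in\Lambda_i\}$ is closed under multiplication by $\mu_{il}\mu_{li}$. It is therefore dense in $\R$. Elementary matrices generate $\SL_m(\R)$.
\end{proof}

For the rest of this appendix $c=3$. All products then lie in $\mathrm{GL}_m(\Z)$, and all test vectors are non-zero integer vectors. Fix a word for each matrix $I\pm qe_ie_j^{\rm T}$, $i\ne j$. Let $W$ be the finite set of all their test vectors.

\subsection{A direction at which these words are safe}

The map $f\mapsto fR_i$ adds $3f_i$ to entry $i-1$ and changes the sign of entry $i$. A word of $m$ letters acts on a direction as follows, if we keep the entries in their original positions. Step $i$ tests whether the current entry $i$ is zero, and then applies $R_i$ if its letter is $A_0$.

Call a direction \emph{regular} if it has no zero entry. The \emph{round} $R_i$ is the word of $m$ letters with $A_0$ in position $i$ only. Its product is $R_i$. It is safe at $f$ whenever $f$ and $fR_i$ are both regular. So a chain of regular directions, each obtained from the last by some $R_i$, can be travelled safely either way.

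Consider the regular direction
\[
b=(2,\,-3^{m-1},\,3^{m-2},\,3^{m-3},\dots,3).
\]
It has two properties.
\begin{enumerate}
\item[(B1)] The word $A,A,A_0,\dots,A_0$ of $m$ letters is safe at $b$ and takes it to $(2,0,\dots,0,-3)=C$. Indeed, step $i$ tests $b_i$, and for $i\ge3$ it makes entry $i-1$ zero.
\item[(B2)] Two rounds $R_3$ form a word with product $I$, and exactly one of its test vectors lies in $\ker b$. Indeed, the only zero entry of $bR_3$ is the second, and it is tested only in the second round.
\end{enumerate}

\begin{lemma}\label{good}
There is an integer direction $f$, joined to $b$ by a chain of regular directions, such that $fw/f_i\notin\Z$ for every $i$ and every $w\in W$ that is not a multiple of $e_i$.
\end{lemma}

\begin{proof}
Suppose entry $i$ of a regular direction has the largest modulus. After applying $R_i$, entry $i-1$ has at least twice that modulus, and the other moduli are unchanged. Starting from $b$, we may thus apply $R_2,R_1,R_m,R_{m-1},\dots$ indefinitely and remain regular.

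Let $g_t$ be the largest entry in modulus after $t$ moves, with its sign. Then $|g_t|\to\infty$. For $t\ge m-1$ the entries, in cyclic order, are $g_t,-g_{t-1},\dots,-g_{t-m+1}$, and
\[
g_{t+1}=3g_t-g_{t+1-m}.
\]
By Rouch\'e's theorem, $s^m-3s^{m-1}+1$ has $m-1$ roots in the open unit disc. Its other root $\omega$ lies in $(1,3)$. The polynomial is irreducible over $\mathbb Q$ by Perron's argument: a non-constant monic integer factor not vanishing at $\omega$ would have a non-zero constant term of modulus less than one.

It follows that $g_t/\omega^t$ has a non-zero limit. As $t\to\infty$ through multiples of $m$, the direction divided by $g_t$ converges to a row $\phi$ with entries $1,-\omega^{-1},\dots,-\omega^{1-m}$ in cyclic order. These are linearly independent over $\mathbb Q$. Hence $\phi w/\phi_i$ is irrational whenever the integer vector $w$ is not a multiple of $e_i$. As $W$ is finite, a large $t$ gives the required $f$.
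\end{proof}

Fix this $f$. For a row $h\in q\Z^m$ with $h_i=0$, write $E_i(h)=I+e_ih$. Put
\[
\mathcal C_i=\{f+f_ih:\ h\in\Z^m,\ h_i=0\}.
\]
If $f'\in\mathcal C_i$ and $w\in W$, then $f'w\ne0$. For $w$ a multiple of $e_i$ this holds because $f'_i=f_i$. For other $w$ it holds because $f'w\equiv fw\not\equiv0\pmod{f_i}$. So the chosen words for $I\pm qe_ie_j^{\rm T}$ are safe at $f'$, and they lead to another member of $\mathcal C_i$. Concatenating them, we obtain:
\begin{equation}\label{shear}
\text{each $E_i(h)$ is the product of a word that is safe at every point of $\mathcal C_i$.}
\end{equation}
Also, by Lemma \ref{good} and (B1), there is a word that is safe at $f$ and takes $f$ to $C$. Denote its product by $Z$, so that $f=CZ$.

\subsection{Loops}

A \emph{loop} is a sequence of steps that takes every exposed pair $(f,F)$ to an exposed pair $(f,F')$ with the same direction $f$. Put $r=m-1\ge3$, and identify $\ker f$ with $\R^r$ through the coordinates $x_2,\dots,x_m$. We construct three kinds of loop.

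\medskip\noindent\emph{Linear maps.}
Let $i,l\in\{2,\dots,m\}$ be distinct and let $h=\pm qe_l^{\rm T}$. By (\ref{shear}), we can safely apply $E_i(f_1h)$ at $f$. The direction becomes $f-f_1f_ih$, which lies in $\mathcal C_1$. We can then safely apply $E_1(-f_ih)$, and the direction returns to $f$. The combined product is $I+(f_1e_i-f_ie_1)h$. On $\ker f$ this is the elementary operation
\[
x_i\mapsto x_i\pm qf_1x_l .
\]
Let $G\subseteq\SL_r(\Z)$ be the group generated by these operations. For each $M\in G$ there is a loop $F\mapsto MF$.

We use two published facts, both valid for $r\ge3$.
\begin{enumerate}
\item[(F1)] For any non-zero integer $t$, the matrices $I+te_ie_l^{\rm T}$, $i\ne l$, generate a subgroup of finite index in $\SL_r(\Z)$ \cite{Tits}.
\item[(F2)] In a finite index subgroup of $\SL_r(\Z)$ with a fixed finite generating set, each element $M$ has word length $O(1+\log\|M\|)$ \cite{LMR}.
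\end{enumerate}
So the loop for $M$ needs $O(1+\log\|M\|)$ steps. Also, $G$ is Zariski dense in $\SL_r$, because its Zariski closure contains every elementary one-parameter group.

\medskip\noindent\emph{Cuts.}
Extend the word for $Z$, by at least one letter, to a word $\sigma$ with product $I$. This is possible since $\Gamma$ is a group. Let $W_0$ be the set of test vectors of $\sigma$ that lie in $\ker f$.

First take a non-zero row $g\in\Z^r$ that vanishes on no member of $W_0$. Put $h=q'(0,g)$, where $q'$ is a multiple of $q$ that exceeds $|fw|$ for all test vectors $w$ of $\sigma$. Apply $E_1(h)$, reaching the direction $f'=f-f_1h$. We claim that $\sigma$ is safe at $f'$. If $hw\ne0$, then $|f_1hw|\ge q'>|fw|$. If $hw=0$, then $w\notin W_0$, so $f'w=fw\ne0$.

Run $\sigma$, making a cut at the step that follows $Z$, and then apply $E_1(-h)$. This is a loop with product $I$. It restricts the points $x\in F$ by a condition on
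\[
CZE_1(h)x=fx+f_1hx=f_1q'\,gx .
\]
The half-line $K$ is arbitrary. We have therefore obtained $F\mapsto\{x\in F:gx\le\beta\}$ for every real $\beta$.

Next take any non-zero $g\in\Z^r$. For each $w\in W_0$, the function $M\mapsto gMw$ is not identically zero on the irreducible variety $\SL_r$. By Zariski density, some $M\in G$ makes all these functions non-zero. Apply $M^{-1}$, cut with normal $gM$, and apply $M$. The result is a cut with normal $g$.

To bound the number of steps, we may assume that $g$ is primitive. It is then the first row of a matrix in $\SL_r(\Z)$ of norm polynomial in $\|g\|_1$. By (F1), we can write $g=g_0M$, where $g_0$ is the first row of one of finitely many coset representatives, and $M\in G$ has norm polynomial in $\|g\|_1$. Fix a cutting loop for each $g_0$. Applying $M$, cutting with $g_0$, and applying $M^{-1}$ takes $O(1+\log\|g\|_1)$ steps, by (F2).

\medskip\noindent\emph{Forgetting.}
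Travel from $f$ to $b$ along the regular chain, run the word in (B2), and travel back. By (\ref{word}), this loop is $F\mapsto F+\R s$ for a fixed non-zero rational $s\in\ker f$. Conjugating it by $M\in G$ gives $F\mapsto F+\R Ms$. By Zariski density, the orbit $Gs$ spans $\ker f$. Fix a basis $s_1,\dots,s_r$ from this orbit, and a loop for each of its members.

\subsection{Running the script}

Identify the register vector $\xi$ with $\sum_i\xi_is_i\in\ker f$. This is a fixed rational change of coordinates. Each instruction is therefore performed by a loop whose number of steps is at most a constant times its contribution to $L$.

Begin with Proposition \ref{step}(i), and then run any word with product $Z^{-1}A^{-1}$. By (\ref{word}), the polyhedron now exposes $(f,\ker f)$. Safety is not needed here, since the face is the whole hyperplane. Run the loops for the instructions, then the safe word for $Z$, and finish with Proposition \ref{step}(iv). After $k\le c_mL$ steps,
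\[
T_{k+1}=AZ\,[s_1\ \cdots\ s_r]\,X .
\]
Apply Proposition \ref{sandwich} with $\kappa=1/3$ and $\Omega=T_{k+1}$, and put $J=\Delta AZ[s_1\ \cdots\ s_r]$. The image of $J$ is
\[
\Delta A\ker C=\Delta\{x:2x_m=3x_{m-1}\}=H .
\]
If $\Pi\subset H$ is a rational polytope, then $J^{-1}\Pi$ is the output of a script consisting of cuts.

Finally, if the normals come from a fixed finite set, only finitely many words are used. The endpoints of the half-lines are zero or fixed rational multiples of the levels. The one-sided problem can thus be written down in polynomial time, and the last part of Proposition \ref{sandwich} applies. \qed

\section{Proof of Theorem \ref{sharp}}

Since $r-1\ge2$, compactness gives a $\delta>0$ such that no polytope with at most $2r+1$ vertices lies between the concentric balls of radii $1-\delta$ and $1$ in $\R^{r-1}$. Choose a rational polytope $\Pi$ between the corresponding balls in $\R^r$, with every $r+1$ of its vertices affinely independent. Every projection of $\Pi$ along a line has more than $2r+1$ vertices.

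Suppose $S_{k+1}$ is affinely equivalent to $\Pi$, for a plant of order at most $r$. The order is then exactly $r$. Project $S_{k+1}$ along $B$. The fibre over a vertex of the projection is an edge parallel to $B$, or a vertex. At most one fibre is an edge, since two would give four coplanar vertices.

Suppose a fibre is the single point $Ax+Bu$, with $x,u$ as in (\ref{rec}). Then $u$ is the only admissible input at $x$. This requires $n_1\ne0$, and the intervals $[-1,1]$ and $\{v:|Cx+n_1v-z_k|\le1\}$ must meet only in an endpoint. There are two ways for that to happen, and each fixes both $u$ and $Cx$. So all these fibres lie in two hyperplanes, each of which contains at most $r$ vertices. The projection has at most $2r+1$ vertices, a contradiction. \qed

\section{Proof of Theorem \ref{generic}}

We first find plants with $n_1n_{m+1}\ne0$ and the following two properties.
\begin{enumerate}
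\item[(G1)] The points $[CM]$, for $M$ a product of a word, are dense in the projective space of directions.
\item[(G2)] Every word is safe at $\ell=CA^{-1}$.
\end{enumerate}

For (G1) we use a standard covering argument for iterated function systems; compare \cite{HN}. Take (\ref{norm}) with $c=1/3$, and replace $\lambda$ by $\lambda/3$ to make it stable. This changes $A$ and $A_0$ only by a common conjugation and a scalar. By Lemma \ref{group}, the projective maps $[g]\mapsto[gM]$ given by words approximate all those given by $\SL_m(\R)$.

Choose small closed balls $D\subset\operatorname{int}D'$ centred at $[C]$. By compactness there are finitely many words whose maps send $D'$ into its interior, have derivative of norm less than $1/2$ on $D'$, and take $\operatorname{int}D$ to sets that cover $D$. There are finitely many further words that take $\operatorname{int}D$ to sets covering the whole projective space. These conditions, together with $[C]\in\operatorname{int}D'$, hold on an open set of stable plants.

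For such a plant, any point of $D$ is the image of a point of $D$ under a composition of $p$ maps from the first family, for every $p$. The same composition takes $[C]$ to within $2^{-p}\operatorname{diam}D'$ of that point. The closure of the orbit of $[C]$ thus contains $D$, and the second family gives (G1).

For (G2), fix a word with product $M$. Then $\ell M^{-1}e_1$ is a rational function of the coefficients. Evaluate it at the non-coprime pair with denominator $(1-\lambda)(1+\lambda^{m-1})$ and numerator $(1-2\lambda)(1+\lambda^{m-1})$. There $CA=C$, $CA_0=2C$ and $Ce_1=-1$, so the value is non-zero. Hence the function vanishes only on a null set. There are countably many words, so (G2) holds almost everywhere.

Now assume (G1) and (G2). Identify $\ker\ell$ with $\R^{m-1}$, and write $\Pi=\{x\in\ker\ell:g_ix\le\beta_i\}$ without redundant inequalities. Since $\Pi$ is simple, small changes of the $g_i$ and $\beta_i$ preserve its combinatorial type and move it by less than $\delta$.

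Start with Proposition \ref{step}(i), and impose the inequalities in turn. If $M$ is the product of the letters used so far, (G1) provides a word with product $M'$ such that $[CM'M]$ is as close to $[g_i]$ as we wish. Run that word, and then one more letter with a cut. Every step is safe by (G2). Finish with the letter $A$ and no cut.

The final polyhedron exposes a face $F$ that is a linear image of a small perturbation of $\Pi$. For a vertex $v$ of $F$, it also contains one of $v\pm B$, which is outside the hyperplane of $F$. Apply Proposition \ref{sandwich} with $\kappa=1$, taking for $\Omega$ the convex hull of $F$ and this point. Then $S_{k+1}$ has dimension $m$ and has the facet $\bar x+\varepsilon F$.

It remains to perturb the measurements. Replacing $z_j$ by $z_j+\eta_j$ translates $Y_j$ by $\eta_j/\varepsilon$. There is a trajectory from the zero state, depending linearly on $\eta$, such that
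\begin{itemize}
\item $u'_j=0$ and $y'_j=\eta_j/\varepsilon$ at step $j=m+1$;
\item $u'_j=0$ at each later step with letter $A$;
\item $y'_j=\eta_j/\varepsilon$ at each later step with letter $A_0$.
\end{itemize}
It exists because the first $m$ steps are free, $C\ne0$ and $n_1\ne0$. Subtracting it turns the perturbed one-sided problem into the original one, with the levels of the cuts changed by $O(\|\eta\|)$. The trajectory ending at a point of the exposed face is unique, and depends continuously on that point and on $\eta$. For the extra point, only the last input is changed. Hence, for small $\eta$, the bounds that held with margin $1/2$ in Proposition \ref{sandwich} still hold at the vertices of the perturbed $\Omega$. The conclusion persists. \qed

\section{Proof of Theorem \ref{square}}

The pairs $(x,u)$ allowed in (\ref{rec}) form the intersection of the prism $S_k\times[-1,1]$ with a slab. This polytope has at most $\nu+4$ facets. Each of its vertices is a vertex of the prism, or a crossing of an edge with one of two hyperplanes, so it has $O(\nu^2)$ vertices. The set $S_{k+1}$ is its image under a linear map with one-dimensional kernel. Vertices of the image come from vertices, and facets come from facets or ridges. This proves the upper bound.

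For the lower bound we use the join of two polygons. This is a standard polytope with few vertices and facets but many other faces; see \cite{ABS} for the effect of such polytopes on convex hull algorithms.

For $P_m$, the vector $e=A^{-1}B=3^me_1$ lies in $H$, and $Ce=2$. The space $H\cap\ker C$ has dimension $m-2\ge4$. Choose two independent rational planes in it, and rational $N$-gons $G_1,G_2$ in these planes with the origin in their relative interiors. Put
\[
\Pi=\operatorname{conv}\bigl(G_1\cup(e+G_2)\bigr).
\]
This polytope has dimension five and $2N$ vertices. Its $2N$ facets are the joins of one polygon with an edge of the other. By Theorem \ref{main}, we can arrange $S_k=\bar x+\varepsilon\Pi$ with $\varepsilon\le1/2$. Take $z_k=C\bar x+\varepsilon$. Then every $u\in[-1/2,1/2]$ is admissible at every $x\in S_k$. The set $A^{-1}S_{k+1}$ consists of the points $x+ue$ with $(x,u)$ admissible, so it has dimension five.

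By (\ref{ell}), $\ell x^+=y+u\le z_k+2$, with equality exactly when $u=1$ and $Cx=z_k$. So $S_{k+1}$ has a face affinely equivalent to $S_k\cap\{Cx=z_k\}$. This section is a copy of $G_1\times G_2$, and has $N^2$ vertices.

The outer normals $g'$ of the $N$ facets containing $e+G_2$ satisfy $g'e>0$. The outer normals $g''$ of the $N$ facets containing $G_1$ satisfy $g''e<0$. Any two facets of different kinds meet in a ridge, the join of two edges. Let $R$ be the corresponding ridge of $S_k$. A positive combination $g$ of $g'$ and $g''$ has $ge=0$, and is maximal on $S_k$ exactly on $R$. The face of $A^{-1}S_{k+1}$ in direction $g$ contains $R+[-1/2,1/2]e$. This set has dimension four, since $g'e\ne0$. Different ridges give different directions $g$, so there are at least $N^2$ facets. \qed

\section{Proof of Theorem \ref{hard}}

We reduce from the NP-complete problem \textsc{Partition}. Given $n$ positive integers with sum $\Sigma$, let $p_1,\dots,p_n$ be these integers divided by $\Sigma$. The question is whether $\sum_ip_ib_i=0$ for some $b\in\{-1,1\}^n$. Forcing binary values through one quadratic is an idea from \cite{PV,Matsui}, and the linear bounds on a product are those of \cite{McC}. We need a version that uses only five registers.

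Start with $t_0=s_0=v_0=0$. For $i=1,\dots,n$ impose, for both choices of sign,
\begin{gather}
|b_i|\le1,\qquad 4t_i=t_{i-1}+b_i,\nonumber\\
16s_i\ge s_{i-1}+1\pm2t_{i-1}-\tfrac23(1\mp b_i),\label{sq}\\
|v_i-v_{i-1}\mp p_i|\le1\mp b_i.\label{sum}
\end{gather}
Let $\rho$ be the least power of two with $\rho^2\ge16^n\Sigma$. Finally impose
\[
v_n=0,\qquad s_n\le1,\qquad|\tau|\le\rho-\frac{s_n}{2\rho},
\]
and let $\Pi$ be the set of feasible pairs $(t_n,\tau)$.

By induction, $|t_i|\le1/3$. Put $\delta_i=s_i-t_i^2$. Averaging the two inequalities (\ref{sq}) with weights $(1\pm b_i)/2$, and subtracting $(t_{i-1}+b_i)^2$, gives
\begin{equation}\label{defect}
16\delta_i\ge\delta_{i-1}+\tfrac13(1-b_i^2).
\end{equation}
In particular $0\le s_n\le1$, and $\Pi$ is bounded. It is non-empty: take $b_i=t_i=v_i=0$ and $s_i=1$ for $i\ge1$. It is symmetric about the origin, because changing the signs of $b,t,v,\tau$ preserves the system. The square of its radius is therefore
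\[
\max\,(t_n^2+\tau^2)=\max\Bigl(\rho^2-\delta_n+\frac{s_n^2}{4\rho^2}\Bigr).
\]

If a partition $b$ exists, take $s_i=t_i^2$ and $v_i=\sum_{j\le i}p_jb_j$. This is feasible, because $|t_i|\le1/3$ and $p_i\le1$. It has $\delta_n=0$, so the radius is at least $\rho$.

Suppose no partition exists. At any feasible point, let $\hat b_i\in\{-1,1\}$ be a nearest sign to $b_i$. By (\ref{sum}) and $v_n=0$,
\[
\frac1\Sigma\le\Bigl|\sum_ip_i\hat b_i\Bigr|\le\sum_i(1-|b_i|)\le\sum_i(1-b_i^2).
\]
Then (\ref{defect}) gives $\delta_n\ge16^{-n}/(3\Sigma)>1/(4\rho^2)$, so the radius is less than $\rho$.

We now write the system as a script. Forgetting a register projects out its variable and makes room for a new one. At stage $i$, four registers hold $t_{i-1},s_{i-1},v_{i-1},b_i$. Use the free register to introduce $s_i$, then $v_i$, then $t_i$, each time imposing its constraints and forgetting its predecessor. Then forget $b_i$. At the end, obtain $s_n/(2\rho)$ by repeated halving, and introduce $\tau$.

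The orthonormal vectors $e_1,e_2$ lie in $H$. We want the final register vector to be $\xi=J^{-1}(t_ne_1+\tau e_2)$. Some two coordinates of $\xi$ determine $(t_n,\tau)$. Copy $t_n$ and $\tau$ out of those two registers if necessary, and load the two coordinates. Then forget the other three registers, and impose the equations that determine them from the first two.

The script has length $O(n+\log\Sigma)$. Its normals belong to a fixed finite set, since the $p_i$ and $\rho$ occur only in levels. Theorem \ref{main} gives, in polynomial time, measurements for which $S_{k+1}$ is congruent to $\varepsilon\Pi$. Its radius is at least $\varepsilon\rho$ exactly when a partition exists. Its diameter is twice its radius. \qed

\end{document}
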